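# Online Control of Undamped Linear Systems under Measurement Noise Alone: The Least Constraint Tightening and Its Price in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far constraint tightening can be reduced when the only uncertainty in a linear system is bounded measurement noise, and what the reduction costs. We assume that no eigenvalue lies outside the unit circle and that some stabilizing linear feedback satisfies the constraints with a margin. The least tightening is the maximal admissible set of the undamped modes within the noise set. Its price depends on the number $d$ of rationally independent undamped frequencies. With an extra margin $\varepsilon$, dynamic regret can be bounded linearly in the path length and the accumulated noise $W$, and the best worst-case coefficient of $W$ has order $\varepsilon^{-d/2}$. Without a margin, for constant costs and $d\ge1$ well-distributed frequencies, the optimal worst-case regret over $T$ steps has order $T^{d/(d+2)}W^{2/(d+2)}$ for $1\le W\le T$. For polytopic constraints the coefficient of $W$ stays bounded, but at zero margin a regret of order $T^{d/(d+2)}$ can be unavoidable even when the noise vanishes.

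## I. INTRODUCTION

Controllers based on online convex optimization (OCO) can track the optimal steady states of unknown, time-varying costs while respecting state and input constraints [1]–[3]. Nonhoff, Al Torshan and Müller [1] combine online gradient descent with a reference governor and a constraint tightening. Their dynamic regret is at most
$$c_0+c_\eta P_T+c_wW_T, \tag{1}$$
where $P_T$ is the path length of the optimal tightened steady states and $W_T$ is the accumulated disturbance magnitude. A similar bound holds for the predictive scheme in [3]. Neither bound counts the performance lost through the tightening itself.

The case study in [1] is a robot with no process disturbance. Its eigenvalues lie on the unit circle, and its measurement noise is rewritten as a disturbance that may vary freely between steps. This raises two questions. How much tightening does such a system really need? And does (1) survive as the tightening approaches that limit?

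A related line of work estimates the state explicitly. Set-membership estimators have been combined with command governors [4], and observers with predictive controllers [5] and reference governors [6]. These works establish safety and convergence rather than optimal regret. Worst-case estimation errors are the subject of optimal recovery [7]; see [8] for recent results on state reconstruction. State constraints have also been enforced in feedback optimization [9], with asymptotic guarantees. We are not aware of earlier regret lower bounds for the questions above.

In this work, we answer both questions for systems without process disturbances and without eigenvalues outside the unit circle, assuming that a stabilizing feedback meets the constraints with a margin. We identify the largest set $\mathcal S$ of steady states that a safe controller can compete with, and measure regret against $(1-\varepsilon)\mathcal S$. For $d\ge1$ independent frequencies, the rates are as follows.

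| Constraints | Coefficient $c_w$ as $\varepsilon\to0$ | Regret for $\varepsilon=0$ and constant costs |
|---|---|---|
| convex | $\Theta(\varepsilon^{-d/2})$ | $\Theta(T^{d/(d+2)}W^{2/(d+2)})$ for $W_T\le W$, $1\le W\le T$ |
| polytopic | $O(1)$ | $\Theta(T^{d/(d+2)})$ for $W_T=0$ |

Here $\Theta$ means an upper bound for every system in the class, and a lower bound for an explicit system that applies to every safe controller. The last column requires well-distributed frequencies (Definition 1), and we show that some such condition is necessary. In particular, a single undamped oscillator can make (1) impossible at the least tightening.

The mechanism is as follows. A free oscillation slightly too large for the noise set leaves that set only when all $d$ phases align. Small and rare measurement errors can therefore conceal it, while a safe controller may have to guard against it at every step.

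The indistinguishability and duality arguments below come from optimal recovery [7]. The controller borrows gradient descent from [1], [2], a reference speed proportional to the safety margin from [10], and interpolation between control laws from [11].

Section II states the setting, and Section III presents the tightening and the controller. Section IV proves the upper and lower bounds. Section V returns to the robot of [1], and Section VI concludes.

*Notation:* $\mathbb N$ includes $0$, $\|\cdot\|$ is the Euclidean or induced norm, and $a_+=\max\{a,0\}$. The norm with unit ball $\mathcal M$ is $\|\cdot\|_{\mathcal M}$. We write $Je=(e,0)$ for the embedding of a state into state-input space. The letter $c\ge1$ denotes constants that may change between lines. They depend on the problem data and on the constants in the assumptions, but not on $t$, $T$, $\varepsilon$, $\delta$, or the noise and cost sequences.

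## II. SETTING

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad \tilde x_t=x_t+\mu_t,\qquad \mu_t\in\mathcal M, \tag{2}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The first measurement $\tilde x_0$ is part of the problem data. A noise sequence $\mu$ therefore also determines the unknown initial state $x_0=\tilde x_0-\mu_0$.

A *controller* is any map from $\tilde x_0,\dots,\tilde x_t$ and the past cost functions $L_0,\dots,L_{t-1}$ to $u_t$. It is *safe* if $z_t:=(x_t,u_t)\in\mathcal Z$ for all times, noise sequences and costs. A pair $(x,u)$ is a *steady state* if $x=Ax+Bu$.

**Assumption 1.** All eigenvalues of $A$ lie in the closed unit disc. Jordan blocks are allowed.

**Assumption 2.** The sets $\mathcal Z$ and $\mathcal M$ are compact and convex with $0$ in their interiors, and $\mathcal M=-\mathcal M$.

**Assumption 3.** There are $K$ and $\sigma\in(0,1)$ such that $A_K=A+BK$ is Schur stable and the feedback $u_t=K\tilde x_t$ keeps $z_t\in(1-\sigma)\mathcal Z$ for all $t$ and $\mu$.

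**Assumption 4.** Each $L_t$ is $l_L$-Lipschitz on $\mathcal Z$. Its restriction $L_t^s$ to the subspace of steady states is $\alpha$-strongly convex with $l$-Lipschitz gradient.

Assumption 3 takes the place of stabilizability and initial feasibility in [1].

Let $\mathcal X_c$ be the real generalized eigenspace of the eigenvalues of modulus one, with spectral projector $\Pi_c$. On $\mathcal X_c$, the Jordan decomposition gives $A=\Omega U=U\Omega$, with $\Omega$ diagonalizable over $\mathbb C$ and $U-I$ nilpotent. Extend both matrices by the identity on the stable subspace. After a change of coordinates, which affects only constants, $\Omega$ is orthogonal.

The *undamped subspace* is $\mathcal V=\mathcal X_c\cap\ker(U-I)$, with orthogonal projector $\Pi$. It is $\Omega$-invariant, and $A=\Omega$ on it.

Let $d+1$ be the dimension over $\mathbb Q$ of the span of $2\pi$ and the arguments of the eigenvalues of modulus one. By Kronecker's theorem, the closure $\mathcal G$ of $\{\Omega^t:t\in\mathbb N\}$ is a commutative group consisting of finitely many $d$-dimensional tori. For $\delta\in(0,1]$, it can thus be partitioned into at most $c\delta^{-d}$ cells of diameter at most $\delta$.

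**Definition 1.** Let $N(\delta)$ be the least $N$ such that each element of $\mathcal G$ is within $\delta$ of some $\Omega^{-j}$ with $0\le j<N$. The frequencies are *well distributed* if $N(\delta)\le c\delta^{-d}$ for all $\delta\in(0,1]$.

The number $N(\delta)$ is always finite. The condition holds whenever $d=0$, and Section IV-C gives examples for every $d$.

## III. OCO-BASED CONTROL WITH THE LEAST TIGHTENING

### A. Constraint tightening

For two noise sequences, write $\mu'\sim_t\mu$ if $D_j:=\mu_j-\mu'_j$ satisfies $D_j=A^jD_0$ for all $j\le t$. Primes denote signals generated by $\mu'$.

**Lemma 1.** If $\mu'\sim_t\mu$, then every controller gives $u_j'=u_j$ for $j\le t$, and $x_j'=x_j+A^jD_0$ for $j\le t+1$.

*Proof.* We have $x_0'-x_0=D_0$. As long as the states differ by $A^jD_0$, the measurements agree, and so do the inputs. Induction gives the claim. ∎

Define
$$\mathcal E=\{e\in\mathcal V: A^te\in\mathcal M\ \ \forall t\in\mathbb N\},\qquad \mathcal S=\{z\text{ steady state}: z+J\mathcal E\subseteq\mathcal Z\}.$$
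Thus $\mathcal E$ is a maximal admissible set in the sense of [12], with the noise set acting as the constraint. It is the unit ball of the $\Omega$-invariant norm $\|e\|_{\mathcal E}=\max_{G\in\mathcal G}\|Ge\|_{\mathcal M}$ on $\mathcal V$.

**Proposition 1.** Let Assumptions 1 and 2 hold and let $\mu=0$. Every safe controller satisfies $z_t+J\mathcal E\subseteq\mathcal Z$ for all $t$. Hence, for each steady state $\eta\notin\mathcal S$, the cost $\sum_{t\le T}\|z_t-\eta\|^2$ grows linearly in $T$.

*Proof.* Fix $t$ and $e\in\mathcal E$. The sequence $\mu'_j=-\Omega^{j-t}e$ lies in $\mathcal M$, and Lemma 1 gives $z_t'=z_t+Je$. For the second claim, $\eta$ has positive distance from the closed set $\{z:z+J\mathcal E\subseteq\mathcal Z\}$. ∎

So no safe controller can compete with a set of steady states larger than $\mathcal S$. The feedback of Assumption 3 is safe for $(1-\sigma)\mathcal Z$ and gives $z_t\to0$ when $\mu=0$. Proposition 1 therefore also yields
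$$J\mathcal E\subseteq(1-\sigma)\mathcal Z. \tag{3}$$

For a margin $\varepsilon\in[0,\frac12]$, let $\mathcal S_\varepsilon=(1-\varepsilon)\mathcal S$ and $\eta_t=\arg\min_{\mathcal S_\varepsilon}L_t$. The dynamic regret, path length and accumulated noise are
$$\mathcal R_T=\sum_{t=0}^T\big(L_t(z_t)-L_t(\eta_t)\big),\quad P_T=\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|,\quad W_T=\sum_{t=0}^T\|\mu_t\|.$$

Write $\mathcal Z=\{z:\psi(z)\le1\}$ with $\psi(z)=\max_{h\in\mathcal H}h^\top z$. Here $\mathcal H$ is compact, and it is finite if $\mathcal Z$ is a polytope. Set
$$b_h=\max_{e\in\mathcal E}h^\top Je,\qquad \phi(e)=\max_{h\in\mathcal H}(h^\top Je-b_h)_+ .$$
The Lipschitz function $\phi$ measures the part of an estimation error that the tightening does not cover. By (3), $0\le b_h\le1-\sigma$. Also $h^\top q+b_h\le1$ for $q\in\mathcal S$. Consequently,
$$\psi(q+Je)\le1-\sigma\varepsilon+\phi(e)\qquad\text{for all }q\in\mathcal S_\varepsilon,\ e\in\mathbb R^n. \tag{4}$$

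### B. Design of the estimator

Let $\bar x_{t+1}=A\bar x_t+Bu_t$ with $\bar x_0=0$. The known signal $y_t=\tilde x_t-\bar x_t=A^tx_0+\mu_t$ does not depend on the inputs. We filter it with the causal operators
$$(\mathsf Cf)_t=\sum_{j=0}^t\frac{2(j+1)}{(t+1)(t+2)}f_j,\qquad \mathsf F=I-\prod_{k=0}^{n-1}\Big(I-\frac{k+2}{2}\mathsf C\Big).$$
The first is a classical Hausdorff mean [13].

The kernel of $I-U^{-1}$ in $\mathcal X_c$ is $\mathcal V$. Hence there is a matrix $Y$ with $Y(I-U^{-1})=I-\Pi$ on $\mathcal X_c$. With $f_t=\Omega^{-t}\Pi_cy_t$ and $\bar f=\mathsf Ff$, define $\hat x_0=0$ and
$$\hat x_t=\bar x_t+\Omega^t\big(\Pi\bar f_t+Y(\bar f_t-\bar f_{t-1})\big),\qquad t\ge1.$$
The error $e_t=x_t-\hat x_t$ depends only on $\mu_0,\dots,\mu_t$.

**Lemma 2.** Under Assumptions 1 and 2, every noise sequence gives $\|e_t\|\le c$ and
$$\|e_t-\Pi e_t\|+\|e_{t+1}-\Omega e_t\|+\|e_{t+1}-Ae_t\|\le\frac c{t+1}, \tag{5}$$
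$$\sum_{t=0}^T\|e_t\|\le c(1+W_T). \tag{6}$$

*Proof.* The weights of $\mathsf C$ have row sums $1$ and column sums $2$. Moreover,
$$(t+2)(\mathsf Cf)_t=t(\mathsf Cf)_{t-1}+2f_t .$$
This recursion gives $\|(\mathsf Cf)_t-(\mathsf Cf)_{t-1}\|\le4\sup_j\|f_j\|/(t+2)$. Since $t\binom{t-1}k=(t-k)\binom tk$, it also shows that $t\mapsto\binom tk$ is an eigenvector of $\mathsf C$ with eigenvalue $2/(k+2)$.

Thus $\mathsf F$ reproduces polynomials of degree less than $n$, including $U^t\Pi_cx_0$. It follows that $\bar f_t=U^t\Pi_cx_0+\xi_t$, where $\xi$ is the image of $(\Omega^{-t}\Pi_c\mu_t)_t$ under $\mathsf F$. Because $\mathsf F$ is a polynomial in $\mathsf C$ without constant term,
$$\|\xi_t\|\le c,\qquad\|\xi_t-\xi_{t-1}\|\le\frac c{t+1},\qquad\sum_{t=0}^T\|\xi_t\|\le cW_T.$$
By the choice of $Y$, for $t\ge1$,
$$e_t=A^t(I-\Pi_c)x_0-\Omega^t\Pi\xi_t-\Omega^tY(\xi_t-\xi_{t-1}).$$
The first term decays exponentially, which gives boundedness and (6). It also gives $\|e_t+\Omega^t\Pi\xi_t\|\le c/(t+1)$ for all $t$. Since $\Omega^t\Pi\xi_t$ lies in $\mathcal V$, where $A=\Omega$, (5) follows. ∎

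### C. The control scheme

For a parameter $\beta\in(0,1)$, define
$$\rho_t=\sup\big\{(1+\beta)^{-k}\phi(\Omega^ke_t'):\ k\in\mathbb N,\ \mu'\sim_t\mu\big\}.$$
This is the largest uncovered error consistent with the data, with a discounted look-ahead. It is known at time $t$, since $\mu'\sim_t\mu$ holds exactly when $y'_j=y_j$ for $j\le t$.

Every sequence consistent at time $t+1$ is consistent at time $t$. By (5), there is thus a $c_1\ge1$, independent of $\beta$, with $\rho_{t+1}\le(1+\beta)\rho_t+c_1/(t+1)$. The *required slack*
$$a_t=\frac{\rho_t}\beta+\frac{c_1}{\beta^2(t+1)}\qquad\text{therefore satisfies}\qquad a_{t+1}\le(1+\beta)a_t. \tag{7}$$

> **Algorithm 1.** Fix $\gamma\in(0,\frac2{\alpha+l}]$. At $t=0$, set $r_0=q_0=0$ and $s_0=1$, and apply [S3]. At each $t\ge1$, perform all three steps.
>
> **[S1] Gradient step.** Let $r_t$ be the projection of $r_{t-1}-\gamma\nabla L^s_{t-1}(r_{t-1})$ onto $\mathcal S_\varepsilon$.
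>
> **[S2] Governor.** Obtain $q_t=(q_t^x,q_t^u)$ by moving from $q_{t-1}$ toward $r_t$ by the distance $\min\{\beta s_{t-1},\|r_t-q_{t-1}\|\}$. With $g_t=\|r_t-q_t\|$, set
> $$s_t=\min\big\{1,\ (1+\beta)s_{t-1},\ \max\{\varepsilon,(1-\beta)s_{t-1},a_t,g_t\}\big\}.$$
>
> **[S3] Input.** With $\theta_t=(s_t-\varepsilon)/(1-\varepsilon)$, apply
> $$u_t=(1-\theta_t)\big(q_t^u+K(\hat x_t-q_t^x)\big)+\theta_tK\tilde x_t.$$

The algorithm gains slack $s_t$ by mixing in the feedback of Assumption 3. It does so when the data leave room for a large hidden error, or when the reference has far to travel. It needs no knowledge of $T$, $P_T$ or $W_T$. We make no claim that $\rho_t$ can be evaluated efficiently.

## IV. THEORETICAL ANALYSIS

### A. Constraint satisfaction

**Lemma 3.** Under Assumptions 1–4, there is a $\beta\in(0,1)$, independent of $\varepsilon$, for which Algorithm 1 is safe.

*Proof.* The constants in this proof do not depend on $\beta$. By induction, [S2] and (7) give
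$$q_t\in\mathcal S_\varepsilon,\qquad\varepsilon\le s_t\le1,\qquad|s_{t+1}-s_t|\le\beta s_t,\qquad s_t\ge\min\{1,a_t\}. \tag{8}$$
If $\theta_t<1$, then $s_t\ge a_t$, and so $\rho_t\le\beta s_t$ and $1/(t+1)\le\beta s_t$.

Let $z_t^b$ be the trajectory of the feedback in Assumption 3 under the same noise, so that $x_0^b=x_0$ and $u_t^b=K(x_t^b+\mu_t)$. Define
$$z_t^\circ=(x_t^\circ,u_t^\circ)=(1-\theta_t)(q_t+Je_t)+\theta_tz_t^b,\qquad\Delta_t=x_t-x_t^\circ.$$
Since $s_t=\theta_t+(1-\theta_t)\varepsilon$, (4) yields
$$\psi(z_t^\circ)\le1-\sigma s_t+(1-\theta_t)\rho_t\le1-(\sigma-\beta)s_t .$$

Step [S3] reads $u_t=u_t^\circ+K\Delta_t$. Hence $\Delta_0=0$ and $\Delta_{t+1}=A_K\Delta_t+w_t$, where
$$w_t=(1-\theta_t)(q_t^x-q_{t+1}^x+Ae_t-e_{t+1})+(\theta_{t+1}-\theta_t)(q_{t+1}^x+e_{t+1}-x_{t+1}^b). \tag{9}$$
By (5), (8) and [S2], $\|w_t\|\le c\beta s_t$.

Choose a norm $\|\cdot\|_*$ in which $A_K$ has norm $\kappa<1$, and a constant $c_2$ with $\|w_t\|_*\le c_2\beta s_t$. Let $\beta\le(1-\kappa)/2$. Using $s_{t+1}\ge(1-\beta)s_t$, induction gives $\|\Delta_t\|_*\le2c_2\beta s_t/(1-\kappa)$. Since $z_t=z_t^\circ+(\Delta_t,K\Delta_t)$, we obtain $\psi(z_t)\le1-(\sigma-c\beta)s_t$. This is at most $1$ for small $\beta$. ∎

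From now on such a $\beta$ is fixed, and constants may depend on it.

### B. Upper bounds on the regret

We first reduce the regret to the required slack.

**Lemma 4.** Let Assumptions 1–4 hold, and let $\ell_T=\log(2\min\{1/\varepsilon,T+1\})$, with $1/0=\infty$. Algorithm 1 satisfies
$$\mathcal R_T\le c\Big(\ell_T(1+P_T)+W_T+\sum_{t=0}^T(a_t-\varepsilon)_+\Big).$$

*Proof.* The projected gradient step satisfies $\|r_t-\eta_{t-1}\|\le(1-\gamma\alpha)\|r_{t-1}-\eta_{t-1}\|$; see [1, Lemma 3]. Summing as in [1] gives
$$\sum_{t=0}^T\|r_t-\eta_t\|+\sum_{t=1}^T\|r_t-r_{t-1}\|\le c(1+P_T). \tag{10}$$

For the analysis only, continue [S2] beyond $T$ with $r_j=r_T$ and $a_j=0$. Let $v_j=\|q_j-q_{j-1}\|+\|r_j-r_{j-1}\|$. We have $g_0=0$, $|g_j-g_{j-1}|\le v_j$, and
$$g_j+\|q_j-q_{j-1}\|\le g_{j-1}+\|r_j-r_{j-1}\|.$$
Together with (10), the last inequality gives $\sum_{j\ge1}v_j\le c(1+P_T)$.

Let $k$ be the least integer with $(1+\beta)^k\ge\min\{1/\varepsilon,T+1\}$. By (7) and (8), $(1+\beta)^ks_t\ge1$ for $t\le T$. We claim that
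$$g_t\le c\sum_{j=t+1}^{t+k+1}v_j\qquad(t\le T).$$
This is clear if $g_t=0$, or if $g_j<g_t/2$ for some $j$ in the range of summation. Otherwise, $s_j\ge\min\{1,(1+\beta)s_{j-1},g_t/2\}$ throughout that range, so $s_{t+k}\ge\min\{1,g_t/2\}$. Since $g_{t+k+1}>0$, the last move has the full length $\beta s_{t+k}$. As $g_t$ is bounded, the claim follows. Summing it gives $\sum_{t\le T}g_t\le c\ell_T(1+P_T)$.

Step [S2] also implies $s_t-\varepsilon\le(1-\beta)(s_{t-1}-\varepsilon)+(a_t-\varepsilon)_++g_t$. Therefore
$$\sum_{t=0}^T\theta_t\le c\Big(\ell_T(1+P_T)+\sum_{t=0}^T(a_t-\varepsilon)_+\Big).$$
By (9) and stability of $A_K$,
$$\sum_{t=0}^T\|\Delta_t\|\le c\sum_{t=1}^Tv_t+c\sum_{t=0}^T(\|e_t\|+\theta_t).$$
Finally, $\|z_t-\eta_t\|\le\|r_t-\eta_t\|+g_t+c(\|e_t\|+\theta_t+\|\Delta_t\|)$. Sum this over $t$, and use (6), (10) and Lipschitz continuity of $L_t$ on $\mathcal Z$. ∎

The next lemma is the main step. It bounds how much uncertainty a given amount of noise can create. Put $\Lambda(\delta)=1$ if $\mathcal Z$ is a polytope, and $\Lambda(\delta)=\delta^{-d}$ otherwise.

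**Lemma 5.** Let Assumptions 1–3 hold and let $\delta\in(0,1]$. There are weights $\pi_j\ge0$ with $\sum_j\pi_j\le c\Lambda(\delta)$ such that, for all $t$ and $\mu$,
$$a_t\le c\Big(\delta^2+\frac{N(\delta)}{t+1}+\|e_t\|\Big)+\sum_{0\le j\le t/2}\pi_j\|\mu_{t-j}\|. \tag{11}$$

*Proof.* Write $N=N(\delta)$. By (7), it suffices to bound $\rho_t$. Since $\rho_t\le c$, we may assume $t\ge4N$.

*Step 1: consistent errors.* Let $\mu'\sim_t\mu$. Then $D_j=\mu_j-\mu_j'=e_j'-e_j$ for $j\le t$. Put $D=\Pi D_t$, which lies in the compact convex set $\mathcal B=\Pi(2\mathcal M)$. By (5),
$$\phi(\Omega^ke_t')\le\phi(\Omega^kD)+c\Big(\|e_t\|+\frac1{t+1}\Big)\qquad(k\in\mathbb N). \tag{12}$$
Applying (5) to both error sequences and telescoping gives $\|\Omega^{-j}D-D_{t-j}\|\le cN/(t+1)$ for $0\le j<2N$. Because $\mu'_{t-j}\in\mathcal M$,
$$\|\Omega^{-j}D\|_{\mathcal M}\le1+c\|\mu_{t-j}\|+\frac{cN}{t+1}\qquad(0\le j<2N). \tag{13}$$

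*Step 2: two inequalities valid for every $D\in\mathcal B$.* By the definition of $b_h$,
$$h^\top J\Omega^kD\le b_h\|D\|_{\mathcal E}. \tag{14}$$
Next, choose $G\in\mathcal G$ with $\|GD\|_{\mathcal M}=\|D\|_{\mathcal E}$. For $G'\in\mathcal G$, the matrix $H=G^{-1}G'$ is orthogonal, so
$$2G=G'+GH^{-1}+G(H-I)^\top(H-I).$$
Apply both sides to $D$ and use $\|GH^{-1}D\|_{\mathcal M}\le\|D\|_{\mathcal E}$. This yields
$$\|D\|_{\mathcal E}\le\|G'D\|_{\mathcal M}+c\|G-G'\|^2. \tag{15}$$

*Step 3: convex constraints.* Partition $\mathcal G$ into at most $c\delta^{-d}$ cells of diameter at most $\delta$. Some cell contains $\Omega^{-j}$ for at least $\delta^dN/c$ indices $0\le j<N$. Take $G_0$ in this cell, and $0\le j_0<N$ with $\|\Omega^{-j_0}-GG_0^{-1}\|\le\delta$.

Shifting by $j_0$ gives at least $\delta^dN/c$ indices $j<2N$ with $\|\Omega^{-j}-G\|\le2\delta$. Average (15) over these indices and insert (13):
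$$\|D\|_{\mathcal E}-1\le c\Big(\delta^2+\frac N{t+1}\Big)+\frac c{\delta^dN}\sum_{j<2N}\|\mu_{t-j}\|.$$
By (14), $\phi(\Omega^kD)\le(\|D\|_{\mathcal E}-1)_+$. With (12), this proves (11) with $\pi_j=c\delta^{-d}/N$ for $j<2N$ and $\pi_j=0$ otherwise.

*Step 4: polytopic constraints.* Fix $h\in\mathcal H$ and $k\in\mathbb N$. For $D\in\mathcal B$ and a probability vector $p\in\mathbb R^N$, let
$$\Phi(D,p)=h^\top J\Omega^kD-b_h\sum_{j<N}p_j\|\Omega^{-j}D\|_{\mathcal M}.$$
By (14), (15) and Definition 1, $\max_D\min_p\Phi\le c\delta^2$. The function $\Phi$ is continuous, concave in $D$ and linear in $p$, and both domains are compact and convex. The minimax theorem therefore provides a single vector $p^{h,k}$ with $\Phi(D,p^{h,k})\le c\delta^2$ for all $D\in\mathcal B$.

For the vector $D$ of Step 1, (13) now gives
$$(h^\top J\Omega^kD-b_h)_+\le c\Big(\delta^2+\frac N{t+1}+\sum_{j<N}p_j^{h,k}\|\mu_{t-j}\|\Big).$$
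With (12), this proves (11) with $\pi_j=c\sum_{h,k}(1+\beta)^{-k}p_j^{h,k}$. These weights sum to at most $c$, because $\mathcal H$ is finite. ∎

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 is safe and satisfies the following bounds for all costs, all noise sequences and all $T\ge2$.

(a) If $0<\varepsilon\le\frac12$, there is a finite $c_0(\varepsilon)$ with
$$\mathcal R_T\le c_0(\varepsilon)+c\log(1/\varepsilon)\,P_T+c\,\varepsilon^{-d/2}\,W_T.$$
If $\mathcal Z$ is a polytope, the factor $\varepsilon^{-d/2}$ can be omitted.

(b) If $\varepsilon=0$ and the frequencies are well distributed, then
$$\mathcal R_T\le c\,T^{d/(d+2)}(1+W_T)^{2/(d+2)}+c(1+P_T)\log T.$$
If, in addition, $\mathcal Z$ is a polytope, then
$$\mathcal R_T\le c\big(T^{d/(d+2)}+W_T+(1+P_T)\log T\big).$$

*Proof.* Safety is Lemma 3. By Lemma 4, it remains to bound $\sum_t(a_t-\varepsilon)_+$.

(a) Choose $\delta$ so that the term $c\delta^2$ in (11) equals $\varepsilon/2$. Using (6),
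$$\sum_{t=0}^T(a_t-\varepsilon)_+\le\sum_{t=0}^\infty\Big(\frac{cN(\delta)}{t+1}-\frac\varepsilon2\Big)_++c+c\Lambda(\delta)W_T.$$
The series has finitely many nonzero terms, which proves (a).

(b) Let $I_i=\{t\le T:2^i\le t+1<2^{i+1}\}$. Let $W^{(i)}$ be the sum of $\|\mu_j\|$ over $j\le T$ with $(2^i-1)/2\le j<2^{i+1}$. Then $W^{(i)}\le c2^i$ and $\sum_iW^{(i)}\le3W_T$. For any $\delta\in(0,1]$, (11) gives
$$\sum_{t\in I_i}a_t\le c\big(\delta^22^i+\delta^{-d}+\Lambda(\delta)W^{(i)}\big)+c\sum_{t\in I_i}\|e_t\|.$$
By (6), the last terms add up to at most $c(1+W_T)$.

If $\mathcal Z$ is a polytope or $d=0$, take $\delta^{d+2}=2^{-i}$. The bracket is then $2\cdot2^{id/(d+2)}+W^{(i)}$, and summing over the nonempty blocks proves the claim.

For any $\mathcal Z$ and $d\ge1$, take $\delta^{d+2}=\min\{1,2^{-i}(1+W^{(i)})\}$. The bracket is then at most $c\,2^{id/(d+2)}(1+W_T)^{2/(d+2)}$, and the sum over $i$ is geometric. The remaining term $1+W_T$ is absorbed because $W_T\le cT$. ∎

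Part (a) recovers the form (1) on sets arbitrarily close to $\mathcal S$. Together with Proposition 1, it shows that $\mathcal E$ is exactly the least tightening.

### C. Lower bounds on the regret

Consider a cart with $d$ undamped flexible modes and one input. Its state is $x=(p,\nu,\zeta)\in\mathbb R^2\times\mathbb C^d$, and
$$p_{t+1}=p_t+\nu_t,\qquad\nu_{t+1}=\nu_t+u_t,\qquad\zeta_{j,t+1}=e^{i\omega_j}\zeta_{j,t}+u_t. \tag{16}$$
The numbers $\omega_1,\dots,\omega_d,2\pi$ are rationally independent, and $\tilde x_0=0$. The tip position is $\lambda(x)=p+\sum_j\operatorname{Re}\zeta_j$. The noise set is a box in sensor coordinates:
$$\mathcal M=\{x:\ |\lambda(x)|,\ |\nu|,\ |\operatorname{Re}\zeta_j|,\ |\operatorname{Im}\zeta_j|\le1\ \ \forall j\}.$$
We use two problems with constant costs, so that $P_T=0$.

- **Envelope problem:** $\mathcal Z=\{|p|+\sum_j|\zeta_j|\le R,\ |\nu|\le R,\ |u|\le R\}$ and $L_t=\frac12(p-R)^2$.
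- **Box problem:** $\mathcal Z=R(\mathcal M\times[-1,1])$ and $L_t=\frac12(\lambda(x)-R)^2$.

System (16) is controllable by the Hautus test. A stabilizing feedback gives trajectories that are bounded uniformly in the noise. We may therefore fix $R\ge2$ so large that Assumptions 1–4 hold.

Kronecker's theorem gives $\mathcal E=\{\nu=0,\ |p|+\sum_j|\zeta_j|\le1\}$. Steady states have $\nu=u=0$ and $\zeta=0$. In both problems, $\mathcal S$ is therefore the segment $|p|\le R-1$, and the optimal position is $p^*=(1-\varepsilon)(R-1)$. By convexity,
$$\tfrac12(v-R)^2-\tfrac12(p^*-R)^2\ge p^*-v\qquad\text{for }v\le p^*. \tag{17}$$

**Theorem 2.** Let $d\ge1$ and $C_d=2d^{d/2}$. The following statements hold for the envelope problem.

(a) Let $0<\varepsilon\le1/(2R)$. If a safe controller satisfies (1) for all $T$ and $\mu$, then
$$c_w\ge\frac{(2R\varepsilon)^{-d/2}}{2C_d}.$$

(b) Let $\varepsilon=0$ and $0<W\le T+1$. There is a noise sequence with $W_T\le W$ on which every safe controller has
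$$\mathcal R_T\ge(T+1)^{d/(d+2)}(W/C_d)^{2/(d+2)}.$$

(c) Let $\varepsilon=0$ and $d=1$. For every function $f(T)=o(T)$, there is a frequency $\omega_1\notin\pi\mathbb Q$ such that, under $\mu=0$, every safe controller has $\mathcal R_T\ge f(T)$ for infinitely many $T$.

*Proof.* For $\chi\in(0,1]$ and phases $\varphi\in[0,2\pi]^d$, consider the two free trajectories
$$D_t^\pm=\frac{1+\chi}2\Big(1,\ 0,\ \pm\frac1d\big(e^{i(\varphi_j+t\omega_j)}\big)_{j=1}^d\Big).$$
With $Q_t=\frac1d\sum_j\cos(\varphi_j+t\omega_j)$, their tip positions are $\frac{1+\chi}2(1\pm Q_t)\ge0$. Let the true noise be
$$\mu_t=(m_t,0,0),\qquad m_t=\Big(\frac{1+\chi}2(1+|Q_t|)-1\Big)_+\in[0,\chi].$$

Both sequences $\mu_t-D_t^\pm$ lie in $\mathcal M$. Indeed, their tip positions lie in $[-1,\chi]$, their velocities vanish, and their modal amplitudes are $(1+\chi)/(2d)\le1$. By Lemma 1, a safe controller must keep both $x_t+D_t^+$ and $x_t+D_t^-$ within the envelope. Average the two constraints and use $|\zeta+a|+|\zeta-a|\ge2|a|$. This gives
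$$p_t\le R-1-\chi\qquad\text{for all }t. \tag{18}$$

We now bound the noise spent. If $m_t>0$, then $|Q_t|>1-2\chi$. Recall that $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ for $|\vartheta|\le\pi$. Hence, modulo $2\pi$, the $d$ angles are either all within $\pi\sqrt{d\chi}$ of $0$ or all within that distance of $\pi$. For uniformly random $\varphi$, this has probability at most $2(d\chi)^{d/2}$. For each $T$, some $\varphi$ therefore gives
$$W_T\le C_d\,\chi^{1+d/2}(T+1). \tag{19}$$

(a) Take $\chi=2R\varepsilon$. By (17) and (18), $\mathcal R_T\ge\chi(T+1)/2$. Insert this and (19) into (1), and let $T\to\infty$.

(b) By (17) and (18), $\mathcal R_T\ge\chi(T+1)$. Choose $\chi$ so that the right side of (19) equals $W$.

(c) Let $O_k$ be the set of $\omega_1\in\mathbb R$ for which some $T\ge k$, $\varphi$ and $\chi\in(0,1]$ satisfy
$$\chi T\ge f(T)\qquad\text{and}\qquad(1+\chi)(1+|Q_t|)<2\ \text{ for all }t\le T.$$
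This set is open. It contains every rational multiple $\pi a/b$, $b\ge1$. Indeed, $\varphi=\pi/(2b)$ gives $|Q_t|\le\cos(\pi/(2b))<1$ for all $t$, so we may choose $\chi$ small and then $T$ large.

By Baire's theorem, $\bigcap_kO_k$ contains some $\omega_1\notin\pi\mathbb Q$. For each corresponding horizon $T$, the constructed noise vanishes up to time $T$. Thus (18) holds up to time $T$ under $\mu=0$, and $\mathcal R_T\ge\chi T\ge f(T)$. ∎

Call $\omega$ *badly approximable* if
$$\max_j|e^{ik\omega_j}-1|\ge k^{-1/d}/c\qquad\text{for all }k\ge1. \tag{20}$$
A classical example is $\omega_j=2\pi\cdot2^{j/(d+1)}$ [14, Ch. II].

Such frequencies are well distributed, by the following standard transference argument. For $N\ge1$, the lattice
$$\big\{\big(k/N,\ N^{1/d}(k\omega/2\pi-v)\big):k\in\mathbb Z,\ v\in\mathbb Z^d\big\}$$
has covolume one. By (20), its nonzero vectors have length at least $1/c$. Minkowski's second theorem bounds the product of its successive minima by a constant [14, Ch. IV], so its covering radius is at most $c$. Hence the multiples $k\omega$ with $0\le k\le cN$ are $cN^{-1/d}$-dense in the torus.

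For these frequencies, Theorem 2(b) matches Theorem 1(b). The next result does the same for polytopes when the noise vanishes.

**Theorem 3.** Consider the box problem with $\varepsilon=0$ and $\mu=0$. Let either $d=0$, or $d\ge1$ and $\omega$ be badly approximable. For $T\ge2$, every safe controller has
$$\mathcal R_T\ge c^{-1}\log T\quad(d=0),\qquad\mathcal R_T\ge c^{-1}T^{d/(d+2)}\quad(d\ge1).$$

*Proof.* Fix $t\ge2$ and put $\Gamma_k=k/t+\sum_j(1-\cos k\omega_j)$. We have $\Gamma_k\ge t^{-2/(d+2)}/c$ for all $k\ge1$. For $k\ge t^{d/(d+2)}$ this follows from the first term, and otherwise from (20).

Let $\chi=\chi_0t^{-2/(d+2)}$, where the constant $\chi_0>0$ is so small that $(d+1)\chi\le\min\{1,\Gamma_k\}$ for all $k\ge1$. Consider the free trajectory
$$D_{t-k}=\frac{1+\chi}{d+1}\Big(1-\frac kt,\ \frac1t,\ \big(e^{-ik\omega_j}\big)_{j=1}^d\Big),\qquad0\le k\le t.$$
For $k\ge1$,
$$-1\le-\frac{(1+\chi)d}{d+1}\le\lambda(D_{t-k})=(1+\chi)\Big(1-\frac{\Gamma_k}{d+1}\Big)\le1.$$
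The velocity and the modal amplitudes are also at most $1$. Thus $D_0,\dots,D_{t-1}\in\mathcal M$, whereas $\lambda(D_t)=1+\chi$.

Take $\mu'_j=-D_j$ for $j<t$ and $\mu_j'=0$ afterwards. Then $\mu'\sim_{t-1}0$, and Lemma 1 gives $x_t'=x_t+D_t$. Safety forces $\lambda(x_t)\le R-1-\chi$. By (17), time $t$ contributes at least $\chi_0t^{-2/(d+2)}$ to the regret. The contributions at $t=0,1$ are nonnegative by Proposition 1. Summing over $t$ completes the proof. ∎

## V. EXAMPLE

We return to the robot of [1, Sec. V], with sampling time $\tau\in(0,1]$ and $\tilde x_0=0$. Each of its two axes obeys
$$p_{t+1}=p_t+\tau\nu_t,\qquad\nu_{t+1}=\nu_t+\tau u_t.$$
The constraints are $|p|\le10$, $|\nu|\le1$ and $|u|\le2$. Each coordinate is measured with error at most $0.01$.

The reformulation in [1] lets $\mu_t$ and $\mu_{t+1}$ be chosen anew at each step. It therefore admits a constant position disturbance of $0.02$ with no velocity error. For $\tau<0.02$, no admissible velocity can cancel this drift, so the reformulated model has no safe controller. The simulation in [1] uses $\tau=0.1$ and is not affected.

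The true system satisfies Assumption 3 for every $\tau\in(0,1]$. To see this, apply $u=-\tilde p-2\tilde\nu=-p-2\nu+w$, where $|w|\le0.03$. With $v=p+\nu$,
$$v_{t+1}=(1-\tau)v_t+\tau w_t,\qquad p_{t+1}=(1-\tau)p_t+\tau v_t.$$
Hence $|v_t|,|p_t|\le0.03$, $|\nu_t|\le0.06$ and $|u_t|\le0.12$.

Here $d=0$, and $\mathcal S$ consists of all rest positions with $\|p\|_\infty\le9.99$. By Theorem 1(a), a bound of the form (1) holds on every $\mathcal S_\varepsilon$ with $\varepsilon>0$, with $c_w$ independent of $\varepsilon$. On $\mathcal S$ itself, Theorem 1(b) gives $\mathcal R_T\le c(W_T+(1+P_T)\log T)$.

The additive logarithm cannot be removed. For $t\ge2/\tau$, the free trajectory
$$D_j=0.01\,(1+1/t)\,\big(j/t,\ 1/(\tau t)\big)$$
on the first axis stays within the noise bounds for $j<t$. Under $\mu=0$, Lemma 1 then forces that position to be at most $9.99-0.01/t$. For the constant cost $\frac12\|p-(10,0)\|^2$, this adds at least $10^{-4}/t$ to the regret, and the earlier terms are nonnegative by Proposition 1. For this cost and zero realized noise, the least regret of a safe controller is therefore $\Theta(\log T)$.

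## VI. CONCLUSION

We studied linear systems with bounded measurement noise, no process disturbance, no eigenvalue outside the unit circle, and a stabilizing feedback that is safe with a margin. For this class, the tightening can be reduced to $\mathcal E$ and no further. Bounds of the form (1) persist for every positive margin, but in the worst case the noise coefficient must grow like $\varepsilon^{-d/2}$. This growth is absent for polytopes. At zero margin, (1) can fail for every safe controller, and for well-distributed frequencies the optimal worst-case exponent of $T$ is $d/(d+2)$.

We have not shown that the logarithmic factors multiplying $P_T$ are necessary. Other open questions are an efficient substitute for $\rho_t$, and extensions to small process disturbances and exponentially unstable modes.
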